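# Periodicity via Random Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crouch and McGregor showed that, for any given $p$, the $\ell_2$ distance from a signal $\mathbf a\in\mathbb R^n$ to the nearest $p$-periodic signal can be $(1+\epsilon)$-approximated in a turnstile stream with $O(\epsilon^{-2}\operatorname{polylog} n)$ space and update time. Their proof rests on bilinear sketches. We give a shorter proof under the same polynomial-precision assumptions, including the case where $p$ does not divide $n$. We rotate the residue classes modulo $p$ by a random amount, subtract the result from $\mathbf a$, and take an ordinary Tug-of-War sketch of the difference. From the same basic sketch we derive their other theorems: finding the period when it divides $n$, finding an approximate period among the divisors of $n$, and approximating the cyclic shift distance. The proofs are self-contained and use neither bilinear sketches nor $\ell_p$ samplers.

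## 1 Introduction

This paper is about measuring how repetitive a long signal is when there is no room to store it. For $1\le p\le n$, a signal $\mathbf a=(a_0,\ldots,a_{n-1})\in\mathbb R^n$ is *$p$-periodic* if $a_i$ depends only on $i \bmod p$. The two quantities of interest are

$$\mathrm D_p(\mathbf a)=\min\{\|\mathbf a-\mathbf c\|_2:\mathbf c\text{ is $p$-periodic}\}\quad\text{and}\quad \operatorname{period}(\mathbf a)=\min\{p:\mathrm D_p(\mathbf a)=0\}\ .$$

We work in the *turnstile* model: $\mathbf a$ starts at zero, and each stream item $(i,\Delta)$ adds $\Delta$ to $a_i$. Every algorithm below is a *linear sketch*, meaning that it stores only random seeds and counters that are linear functions of $\mathbf a$. Hence the order of the updates is irrelevant, and sites that share seeds can merge their sketches by addition.

### 1.1 Our Results and Related Work

The central theorem of Crouch and McGregor [8, Theorem 1] says that $\mathrm D_p(\mathbf a)$ can be $(1+\epsilon)$-approximated with $\tilde O(\epsilon^{-2})$ space and update time, for any given $p$. Their exact period-finding algorithm is built on it. Our main contribution is a simpler proof of this theorem.

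The difficulty lies in the update time. It is natural to sketch $\mathbf a-\mathbf c$, where $\mathbf c$ is the nearest $p$-periodic signal, but one update changes about $n/p$ entries of $\mathbf c$. The proof in [8], the only earlier one we know, proceeds as follows. It computes $\mathbf c$ explicitly, arranges $\mathbf a$ in a matrix padded with entries of $\mathbf c$, and sketches with an outer product of two sign vectors. It then splits the estimator into two counters and a precomputed sum. The variance bound is imported from the analysis of bilinear sketches by Indyk and McGregor [15] (see also [4]).

We sketch the difference between $\mathbf a$ and a randomly rotated copy of itself. An update changes at most two entries of this vector. Its squared norm is $2\mathrm D_p(\mathbf a)^2$ on average and never exceeds $4\mathrm D_p(\mathbf a)^2$, so the ordinary moment bounds of Alon, Matias and Szegedy [1] finish the proof. Each estimator is a single counter, and the formula for $\mathbf c$, the padding, the precomputed sum and the bilinear variance bound are no longer needed.

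The expectation calculation is the textbook fact that a variance is half the mean squared difference of two independent copies. Measuring periodicity by comparing a string with itself also appears in the self-distances of Ergün, Muthukrishnan and Sahinalp [12]. We have not seen a random rotation used for this sketching problem before.

We also prove the other three theorems of [8], keeping their numbering.

- Theorem 2 computes $\operatorname{period}(\mathbf a)$, provided that it divides $n$. We keep the reduction to prime powers from [8], but each test becomes an equality test, so Theorem 1 is not needed.
- Theorem 3 finds an approximate period among the divisors of $n$, with a gap guarantee. We keep the Fourier change of basis from [8]. In place of the $\ell_2$ sampler of Monemizadeh and Woodruff [16], we use additive estimates of the norms of coordinate subsets. The estimator is due to Braverman, Krauthgamer and Yang [5], who build on [6] and on related ideas in priority and precision sampling [9, 3]. We analyze it in full.
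- Theorem 4 approximates the cyclic shift distance. Here we claim no simplification and include the argument of [8] for completeness.

For signals that arrive in order, exact periods were studied in [11] and periods with mismatches in [10]. Later sketches for Hamming versions of the cyclic shift problem appear in [2, 14].

*Notation.* Let $[n]=\{0,\ldots,n-1\}$ and $\|\cdot\|=\|\cdot\|_2$. The restriction of $\mathbf x$ to a set $S$ of coordinates is $\mathbf x_S$. The cyclic shift $\mathrm{CS}_s(\mathbf a)$ has $i$th entry $a_{(i+s)\bmod n}$. A $(1+\epsilon)$-approximation has relative error at most $\epsilon$, and $\tilde O$ hides factors polylogarithmic in $n$.

*Precision.* As in [8], signal values are stored exactly in $O(\log n)$-bit fixed point, and the parameters $\epsilon,\varphi,\delta\in(0,1)$ are at least $1/\operatorname{poly}(n)$. All dimensions are at most $\operatorname{poly}(n)$. Pairwise and 4-wise independent variables are generated in the usual way, by random low-degree polynomials over a field of order $2^r$. Each family has an $O(\log n)$-bit seed, and each variable can be evaluated in $\tilde O(1)$ time.

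## 2 Sketching Preliminaries

We need two standard facts, both from [1].

**Proposition 1 (Median of means).** *If $\operatorname{Var}X\le\sigma^2$, then $O(\epsilon^{-2}\log(2/\delta))$ independent copies of $X$ give an estimate within $\epsilon\sigma$ of $\mathbb E X$ with probability at least $1-\delta$.*

*Proof.* By Chebyshev's inequality, the mean of $\lceil4\epsilon^{-2}\rceil$ copies is this accurate with probability at least $3/4$. By the Chernoff bound, the median of $O(\log(2/\delta))$ such means fails with probability at most $\delta$. ∎

A *Tug-of-War counter* for $\mathbf v\in\mathbb R^N$ is $T=\sum_i z_iv_i$, where the $z_i\in\{-1,1\}$ are uniform and 4-wise independent.

**Proposition 2.** *$\mathbb E T^2=\|\mathbf v\|^2$ and $\mathbb E T^4\le3\|\mathbf v\|^4$.*

*Proof.* Expand the powers. A term in which some $z_i$ occurs an odd number of times has expectation zero. What remains is $\sum_iv_i^2$ in the first case and $\sum_iv_i^4+3\sum_{i\ne j}v_i^2v_j^2$ in the second. ∎

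The second part of the following corollary is the basic estimator behind Count-Sketch [7].

**Corollary 1.** *From $\tilde O(\epsilon^{-2})$ independent Tug-of-War counters for $\mathbf v$ and their seeds, with probability at least $1-\delta$, we can*

1. *$(1+\epsilon)$-approximate $\|\mathbf v\|$, and*
2. *estimate every coordinate $v_i$ to within $\epsilon\|\mathbf v\|$.*

*Proof.* Apply Proposition 1, with failure probability $\delta/(N+1)$, to $T^2$ and to each $z_iT$. The former has mean $\|\mathbf v\|^2$ and variance at most $2\|\mathbf v\|^4$. The latter has mean $v_i$ and second moment $\|\mathbf v\|^2$. ∎

## 3 Periodicity

### 3.1 Distance to a Given Period

Fix $1\le p\le n$, not necessarily dividing $n$, and let $d=\lfloor n/p\rfloor$. The residue classes modulo $p$ partition $[n]$ into sets of size $d$ or $d+1$. Let $\pi_t$ be the permutation of $[n]$ that rotates every class by $t$ steps:

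$$\pi_t(i)=(i+tp)\bmod (p\,d_i),\qquad\text{where } d_i=\left\lceil\frac{n-(i\bmod p)}{p}\right\rceil$$

is the size of the class of $i$. Its inverse is $\pi_{-t}$. For example, if $n=7$ and $p=3$, then $\pi_1$ has cycles $(0\ 3\ 6)(1\ 4)(2\ 5)$.

Choose $t$ uniformly from $[d(d+1)]$. Both possible class sizes divide $d(d+1)$, so $\pi_t(i)$ is uniform in the class of $i$. Define the random vector $\mathbf v$ by

$$v_i=a_i-a_{\pi_t(i)}\ .$$

**Lemma 1.** *Let $D=\mathrm D_p(\mathbf a)$. Then $\mathbb E\|\mathbf v\|^2=2D^2$, and $\|\mathbf v\|^2\le4D^2$ for every $t$.*

*Proof.* Write $\mathbf a=\mathbf c+\mathbf e$, where $\mathbf c$ is the orthogonal projection of $\mathbf a$ onto the subspace of $p$-periodic signals. Then $\|\mathbf e\|=D$. The indicator of each class is $p$-periodic, so $\mathbf e$ sums to zero on each class. Since $\mathbf c$ is constant on classes, $v_i=e_i-e_{\pi_t(i)}$, and since $\pi_t$ is a permutation,

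$$\|\mathbf v\|^2=2D^2-2\sum_ie_i\,e_{\pi_t(i)}\ .$$

The sum has absolute value at most $D^2$ by Cauchy–Schwarz. It has expectation zero because $\mathbb E\,e_{\pi_t(i)}$ is the average of $\mathbf e$ over a class. ∎

Let $T=\sum_iz_iv_i$ be a Tug-of-War counter with signs independent of $t$. On the update $(i,\Delta)$ we perform

$$T\mathrel{+}=\bigl(z_i-z_{\pi_{-t}(i)}\bigr)\Delta\ ,$$

which takes two sign evaluations and $O(1)$ arithmetic operations. Conditioning on $t$ and using Proposition 2 and Lemma 1 gives

$$\mathbb E T^2=\mathbb E\|\mathbf v\|^2=2D^2\qquad\text{and}\qquad\mathbb E T^4\le3\,\mathbb E\|\mathbf v\|^4\le48D^4\ .$$

So $T^2/2$ has mean $D^2$ and variance at most $12D^4$. Keep $O(\epsilon^{-2}\log(2/\delta))$ independent copies, each with its own $t$ and its own signs. By Proposition 1 they estimate $D^2$ to within $\epsilon D^2$ with probability at least $1-\delta$. Taking the square root proves the main theorem.

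**Theorem 1.** *For any given $1\le p\le n$, a one-pass turnstile algorithm $(1+\epsilon)$-approximates $\mathrm D_p(\mathbf a)$ with probability at least $1-\delta$. Its space and update time are both $\tilde O(\epsilon^{-2})$.*

### 3.2 Finding a Period That Divides the Length: Noiseless Case

Now the period is unknown but, as in [8], is promised to divide $n$.

The promise holds whenever $\mathbf a$ is $p$-periodic for some proper divisor $p$ of $n$. Indeed, by the theorem of Fine and Wilf [13], a sequence of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$. Taking $q=\operatorname{period}(\mathbf a)\le p\le n/2$ gives $q\mid p$.

**Lemma 2.** *If $q=\operatorname{period}(\mathbf a)$ divides $n$, then $\mathrm{CS}_s(\mathbf a)=\mathbf a$ if and only if $q\mid s$.*

*Proof.* Since $q\mid n$, shifting by $q$ fixes $\mathbf a$, so $\mathrm{CS}_s(\mathbf a)=\mathrm{CS}_r(\mathbf a)$ for $r=s\bmod q$. If $r=0$, this equals $\mathbf a$. If $r>0$, it does not, because $\mathbf a$ would otherwise be $r$-periodic with $r<q$. ∎

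Thus for $k\mid n$, the vector $\mathbf a-\mathrm{CS}_{n/k}(\mathbf a)$ vanishes exactly when $k$ divides $n/q$. Every positive integer is the least common multiple of the prime powers dividing it, so

$$n/q=\operatorname{lcm}\{k:\ k\mid n,\ k\text{ is a prime power, and }\mathbf a-\mathrm{CS}_{n/k}(\mathbf a)=\mathbf 0\}\ ,$$

where $\operatorname{lcm}\emptyset=1$.

At most $\log_2n$ prime powers divide $n$, and we list them by trial division before the stream starts. For each one, we test whether $\mathbf a-\mathrm{CS}_{n/k}(\mathbf a)=\mathbf 0$ using Corollary 1(1), with accuracy $1/2$ and failure probability $\delta/n$. An update changes only two entries of each tested vector.

**Theorem 2.** *If $\operatorname{period}(\mathbf a)$ divides $n$, a one-pass turnstile algorithm computes it with probability at least $1-\delta$. Its space and update time are $O(\operatorname{polylog}n)$.*

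### 3.3 Finding a Period That Divides the Length: Noisy Case

For a noisy signal we estimate $\mathrm D_q(\mathbf a)$ for all divisors $q$ of $n$. There may be too many divisors to run Theorem 1 on each. However, all these distances are norms of subsets of the coordinates of one vector, and additive error will suffice.

**Subset Norms.** The next lemma and its estimator come from [5, Theorem 3.1]. Any polynomial dependence on $1/\eta$ is enough for us, so we can replace the Count-Sketch tail analysis there with Markov's inequality.

**Lemma 3.** *For $1/\operatorname{poly}(n)\le\eta\le1/4$, there is a linear sketch of $\mathbf x\in\mathbb R^N$ with $\tilde O(\eta^{-4})$ counters and seed bits that has the following property. For each fixed $S\subseteq[N]$, revealed after the stream, it estimates $\|\mathbf x_S\|$ to within $2\eta\|\mathbf x\|$ with probability at least $1-\delta$.*

*Proof.* Let $m=\lceil32\eta^{-2}\rceil$, and let $M$ be the least power of two with $M\ge2mN$. For $k\in[N]$ and $j\in[2m]$, take pairwise independent $u_{kj}$ uniform in $\{1/M,2/M,\ldots,1\}$, and set

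$$y_{kj}=x_k/\sqrt{2u_{kj}}\ .$$

Let $\sigma=\|\mathbf x_S\|$. Let $Q$ be the $m$th largest of the numbers $|y_{kj}|$ with $k\in S$, or $0$ if $S$ is empty.

We first show that $Q$ is close to $\sigma$. If $\sigma=0$, then $Q=0$. Otherwise, for $\theta\ge3\sigma/4$, let $C(\theta)$ count the pairs $(k,j)$ with $k\in S$ and $|y_{kj}|\ge\theta$. A pair is counted exactly when $u_{kj}\le x_k^2/(2\theta^2)$. This threshold is at most $1$, so the probability of being counted is the threshold rounded down to a multiple of $1/M$. Summing, and using pairwise independence,

$$\frac{m\sigma^2}{\theta^2}-1\le\mathbb E\,C(\theta)\le\frac{m\sigma^2}{\theta^2}\qquad\text{and}\qquad\operatorname{Var}C(\theta)\le\mathbb E\,C(\theta)\le2m\ .$$

At $\theta=(1+\eta)\sigma$, the mean is at most $(1-\eta)m$. At $\theta=(1-\eta)\sigma$, it is at least $(1+2\eta)m-1\ge(1+\eta)m$. By Chebyshev's inequality, each count deviates from its mean by $\eta m$ or more with probability at most $2/(\eta^2m)\le1/16$. If neither does, the first count is below $m$ and the second is above $m$, so $|Q-\sigma|\le\eta\sigma$.

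Next we recover $Q$ from a sketch. Let $H=\mathbb E[1/u_{kj}]=1+\frac12+\dots+\frac1M=O(\log n)$. Then $\mathbb E\|\mathbf y\|^2=mH\|\mathbf x\|^2$, so by Markov's inequality $\|\mathbf y\|\le4\sqrt{mH}\,\|\mathbf x\|$ except with probability $1/16$. Apply Corollary 1(2) to $\mathbf y$, with fresh signs, accuracy $\eta/(4\sqrt{mH})$ and failure probability $1/16$. This uses $\tilde O(\eta^{-4})$ counters and, if neither step fails, estimates every $y_{kj}$ to within $\eta\|\mathbf x\|$.

Output the value of $Q$ computed from these estimates. An order statistic moves by no more than the largest change in an entry, so with probability at least $3/4$ the output is within $2\eta\|\mathbf x\|$ of $\sigma$. Take the median of $O(\log(2/\delta))$ independent copies. To answer a query in small space, generate the estimates one at a time and retain the $m$ largest absolute values. ∎

**Application to Periodicity.** As in [8], we pass to the Fourier coefficients $A_k=n^{-1/2}\sum_ja_j\omega^{jk}$, where $\omega=e^{2\pi\mathrm i/n}$. Let $\mathbf x\in\mathbb R^{2n}$ list their real and imaginary parts. Then $\mathbf x$ is linear in $\mathbf a$, and $\|\mathbf x\|=\|\mathbf a\|$.

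For $q\mid n$, the $q$ Fourier basis vectors whose frequencies are multiples of $n/q$ are orthonormal and $q$-periodic. They therefore span all complex $q$-periodic signals. The nearest such signal to $\mathbf a$ is real, since discarding an imaginary part cannot increase the distance. By Parseval's identity,

$$\mathrm D_q(\mathbf a)^2=\sum_{k:\ (n/q)\nmid k}|A_k|^2=\|\mathbf x_{S_q}\|^2\ ,$$

where $S_q$ contains the two coordinates of each frequency not divisible by $n/q$.

Given $0<\varphi<\epsilon<1$, apply Lemma 3 with $\eta=\varphi/10$ and failure probability $\delta/(n+1)$. Query every $S_q$ and the full set $[2n]$. With probability at least $1-\delta$, we obtain estimates $E_q$ of $\mathrm D_q(\mathbf a)$ and $L$ of $\|\mathbf a\|$, all with error at most $0.2\varphi\|\mathbf a\|$.

The counters have the form $\sum_iw_ia_i$ with real coefficients, which must be rounded. At each update we recompute $w_i$ from the seeds, deterministically and to within $\varphi/(100\sqrt n)$. As $w_i$ is a sum of $\operatorname{poly}(n)$ explicit terms, this takes polylogarithmic space. Each counter then errs by at most $0.01\varphi\|\mathbf a\|$. The query procedure uses only sign changes, averages, absolute values and order statistics, none of which increases the maximum error. So the final errors are at most $0.21\varphi\|\mathbf a\|$.

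Set $\beta=\epsilon-\varphi/2$, *accept* a divisor $q$ if $E_q\le\beta L$, and return the least accepted divisor. For $\mathbf a\ne\mathbf 0$,

$$\bigl|(E_q-\beta L)-(\mathrm D_q(\mathbf a)-\beta\|\mathbf a\|)\bigr|\le0.42\varphi\|\mathbf a\|<\tfrac{\varphi}{2}\|\mathbf a\|\ .$$

Hence an accepted $q$ has $\mathrm D_q(\mathbf a)<\epsilon\|\mathbf a\|$, and a rejected $q$ has $\mathrm D_q(\mathbf a)>(\epsilon-\varphi)\|\mathbf a\|$. In particular $n$ is accepted, because $\mathrm D_n(\mathbf a)=0$. For $\mathbf a=\mathbf 0$, all estimates vanish and we return the exact period $1$.

**Theorem 3.** *For $0<\varphi<\epsilon<1$, a one-pass turnstile algorithm with $\tilde O(\varphi^{-4})$ space returns a divisor $p$ of $n$ with the following guarantee. If $\mathbf a=\mathbf 0$, then $p=1$. Otherwise, with probability at least $1-\delta$,*

1. *$\mathrm D_p(\mathbf a)<\epsilon\|\mathbf a\|$, and*
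2. *$\mathrm D_q(\mathbf a)>(\epsilon-\varphi)\|\mathbf a\|$ for every divisor $q<p$ of $n$.*

Like its counterpart in [8], this theorem bounds only the space. The update time is polynomial in $n$.

## 4 Cyclic Shifts

The remaining theorem concerns $\mathrm{CSD}(\mathbf a,\mathbf b)=\min_s\|\mathbf a-\mathrm{CS}_s(\mathbf b)\|$, and we follow the argument of [8].

Let $h=\lceil\sqrt n\rceil$. Using the same signs throughout, keep the sketch of Corollary 1 for $\mathrm{CS}_s(\mathbf a)$ and for $\mathrm{CS}_{rh}(\mathbf b)$, for all $r,s\in[h]$, with failure probability $\delta/h^2$. Subtracting sketches gives, with probability at least $1-\delta$, simultaneous $(1+\epsilon)$-approximations to

$$\|\mathrm{CS}_s(\mathbf a)-\mathrm{CS}_{rh}(\mathbf b)\|=\|\mathbf a-\mathrm{CS}_{rh-s}(\mathbf b)\|\ .$$

The numbers $rh-s$ are $h^2\ge n$ consecutive integers, so every shift occurs. Return the smallest estimate.

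**Theorem 4.** *A one-pass turnstile algorithm with $\tilde O(\epsilon^{-2}\sqrt n)$ space $(1+\epsilon)$-approximates $\mathrm{CSD}(\mathbf a,\mathbf b)$ with probability at least $1-\delta$.*

## 5 Conclusion

All four theorems of [8] can be proved with the Tug-of-War counter as the only sketching primitive. For the distance to a given period, comparing the signal with a random rotation of itself cancels the periodic part without ever computing it. Lemma 1 uses only that the random permutation sends each index to a uniform member of its class, so it holds for any partition equipped with such a permutation. Our period-finding algorithms, like the original ones, consider only divisors of $n$. They do not address the question raised in [8] of finding the period when the last repetition is incomplete.
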